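\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,booktabs,float}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T_h^\mu}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\U}{\mathfrak U_{\mathcal D}^{\mu}}
\newcommand{\Dabs}{\Delta_{\mathrm{abs}}}
\newcommand{\elin}{\varepsilon_{\mathrm{lin}}}
\newcommand{\Lst}{L_{\mathrm{st}}}
\newcommand{\agg}{\mathrm{agg}}
\newcommand{\bin}{\mathrm{bin}}

\title{\textbf{A Short Proof of the Regret Bound for\\ Dynamic Treatment on Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dynamic treatment policy learned from summaries of a network must eventually
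be deployed on the network itself. Nar, Li, Ro\v{c}kov\'a and Toulis bound the
regret of such a policy, the pessimistic version of Q-Ising, by an offline
uncertainty term plus abstraction, approximation and first-stage errors. Their
proof uses five lemmas and an external concentration theorem, and it evaluates
each policy in two intermediate decision processes. We prove the same theorem,
under the same assumptions, from two short lemmas and no external theorem. The
pessimistic value estimate plus the expected remaining penalty, capped at the
remaining horizon, is an approximate upper solution of the comparator's Bellman
equation. A single telescoping identity along the network trajectory then
bounds the welfare of both policies, with explicit constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A planner who learns a treatment policy from one observed network panel trains
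in one environment and acts in another. Training uses low-dimensional states
and inherits the historical rule for picking a node within a group. Deployment
takes place on the full network, where these states need not be Markov and
nodes are picked by a different rule. \citet[Theorem~2]{nar2026} show that
pessimistic value iteration (PEVI) keeps its usual regret guarantee across this
change, up to additive errors.

Their proof, the only one we know, transports policy values. A simulation lemma
moves the learned policy and the comparator from the network to a target Markov
decision process (MDP), and from there to a logged MDP. Two further recursions
compare the policies in the logged MDP, using confidence bounds derived from
the self-normalized inequality of \citet{abbasi2011}.

It is tempting to skip the transport and analyze PEVI directly on the network.
The difficulty is that this gives the expected penalty under the \emph{network}
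dynamics, while the theorem requires it under the \emph{logged} dynamics.
Changing the measure afterwards multiplies the abstraction error by the size of
the penalty, which is not bounded by a universal constant.

The tools we use have a long history. PEVI, the two-sided bound on its Bellman
residual, and the decomposition of its regret into residuals come from
\citet{jin2021}. The simulation lemma goes back to \citet{kearns2002}, and
\citet{subramanian2022} bound the loss from compressing histories under
one-step conditions like those assumed here. Upper solutions of Bellman
equations are classical; see \citet{belomestny2021} for their use in bounding
policy error. Bracketing values between truncated upper and lower estimates is
familiar from online learning \citep{zanette2019,dann2019}. Our concentration
step is the method of mixtures \citep{robbins1970,delapena2004,abbasi2011},
reduced to the fixed-sample form that the theorem needs. \citet{ziemann2025}
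gives a PAC-Bayesian alternative.

Our contribution is a choice of upper solution that makes the transport
unnecessary. We compute the expected remaining penalty under the logged
dynamics, add it to the PEVI value estimate, and cap the sum at the number of
remaining periods. The uncertainty term then has the right measure from the
start. The cap preserves the Bellman inequality and keeps the function between
$0$ and the horizon, so the abstraction error is not inflated. One telescoping
identity replaces the simulation lemma, the transfer lemma and both PEVI
recursions. Table~\ref{tab:comparison} in Appendix~\ref{app:tables} compares
the two proofs.

Section~\ref{sec:framework} sets up the problem and Section~\ref{sec:method}
recalls the algorithm. Section~\ref{sec:theory} states the bound, and
Appendix~\ref{app:regret} contains the formal assumptions and the whole proof.

\section{Framework and Problem Formulation}
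\label{sec:framework}

We keep the model and notation of \citet{nar2026}.

\paragraph{Setting and Timing.}
The $N$ nodes of a fixed network are divided into $K$ bins. In period
$h\in[H]$, the planner sees the history $Z_h$ and chooses a bin $b_h\in[K]$. A
node $a_h$ drawn uniformly from that bin is treated. The reward $r_h\in[0,1]$
is the resulting fraction of adopters.

\paragraph{Data.}
One training panel $\mathcal D$ is available. The historical policy that
produced it may have chosen nodes within a bin non-uniformly. In all
expectations over deployment trajectories, $\mathcal D$ is held fixed.

\paragraph{Bin-level policy class.}
An Ising parameter $\theta$ defines a map $\phi_\theta$ from histories to
$\mathcal S=[0,1]^{2K}$. For each bin, it records the latest adoption rate and
the rate predicted without treatment. The particular form of this map plays no
role below. With $\theta_0$ the population parameter, the oracle state is
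$s_h^\star=\phi_{\theta_0}(Z_h)$. The class $\Pi_S$ consists of sequences of
maps $\pi_h:\mathcal S\to[K]$, deployed on the network as
$\pi_h^\circ=\pi_h\circ\phi_{\theta_0}$. Functions on $\mathcal S$ are taken to
be measurable.

\paragraph{Welfare Maximization.}
The welfare of $\pi\in\Pi_S$ is
$W_H^Z(\pi^\circ;Z_1)=\E^{\pi^\circ}[\sum_{h=1}^H r_h]$, where $\E^{\pi^\circ}$
refers to the network process started at $Z_1$. Let $\pi_S^\star$ maximize
welfare over $\Pi_S$. The regret of $\pi$ is
\[
\operatorname{Reg}_H(\pi^\circ)
=W_H^Z((\pi_S^\star)^\circ;Z_1)-W_H^Z(\pi^\circ;Z_1).
\]

\section{Methodology}
\label{sec:method}

The theorem concerns the following two-stage version of Q-Ising.

\subsection{Stage 1: State Estimation}

A cross-fitted estimate $\widehat\theta$ turns the panel into transitions
$(\widehat s_{\tau,h},b_{\tau,h},r_{\tau,h},\widehat s_{\tau,h+1})$, with
states computed by $\phi_{\widehat\theta}$. At stage $h$, the index $\tau$ runs
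over a fixed set of blocks $\mathcal I_h=\{1,\dots,n_h\}$. Put
$n_{\log}=\max_h n_h$.

\subsection{Stage 2: Pessimistic Value Iteration}

Fix $\lambda,\beta>0$ and features
$\varphi:\mathcal S\times[K]\to\mathbb R^{d_\phi}$ with $\|\varphi\|_2\le1$.
Write $x_{\tau,h}=\varphi(\widehat s_{\tau,h},b_{\tau,h})$ and
$\|v\|_A=\sqrt{v^\top Av}$, and let $[\,\cdot\,]_{[0,c]}$ denote clipping to
$[0,c]$. Starting from $\hV_{H+1}=0$, compute for $h=H,\dots,1$
\begin{align*}
Y_{\tau,h}&=r_{\tau,h}+\hV_{h+1}(\widehat s_{\tau,h+1}),
&\Lambda_h&=\lambda I+\sum_{\tau\in\mathcal I_h}x_{\tau,h}x_{\tau,h}^\top,\\
\widehat w_h&=\Lambda_h^{-1}\sum_{\tau\in\mathcal I_h}x_{\tau,h}Y_{\tau,h},
&\Gamma_h(s,b)&=\beta\,\|\varphi(s,b)\|_{\Lambda_h^{-1}},\\
\hQ_h&=\big[\varphi^\top\widehat w_h-\Gamma_h\big]_{[0,H-h+1]},
&\hV_h(s)&=\max_{b}\hQ_h(s,b).
\end{align*}
The output $\widehat\pi_h(s)$ is a bin attaining the last maximum.

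\section{Theory}
\label{sec:theory}

Let $\mathcal M^\mu$ be the logged aggregate MDP on $\mathcal S$, which
corresponds to the historical within-bin rule. Write $\E_\mu^\pi$ for
expectation under $\pi$ in $\mathcal M^\mu$, started at $s_1^\star$, and set
\[
\U(\pi)=\sum_{h=1}^H\E_\mu^\pi\big[\|\varphi(s_h,b_h)\|_{\Lambda_h^{-1}}\big].
\]

Appendix~\ref{app:assumptions} lists the four conditions of \citet{nar2026}.
The first makes the regression noise a sub-Gaussian martingale difference
sequence. The second bounds the one-step reward and transition errors caused by
aggregation and by binning, which enter through
\[
\Dabs=H(\varepsilon_r^{\agg}+\varepsilon_r^{\bin})
+H^2(\varepsilon_P^{\agg}+\varepsilon_P^{\bin}).
\]
The third limits the effect of state estimation to
$c_\theta\Lst\varepsilon_\theta$, except with probability $\delta_\theta$. The
fourth makes the Bellman backups linear up to $\elin$, with coefficients of
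norm at most $W$ and projected residual at most $c_{\mathrm{lin}}\elin$.

\begin{theorem}[Theorem 2 of \citealp{nar2026}, with explicit constants]
\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:linear} hold, let $\delta\in(0,1)$,
and take
\[
\beta=C_\beta\big[H\sqrt{d_\phi\ell}+\sqrt\lambda\,W\big],
\qquad
\ell=\log\frac{H(1+n_{\log}/\lambda)}{\delta},
\]
with any $C_\beta\ge\sqrt2$. With probability at least
$1-\delta-\delta_\theta$,
\[
\operatorname{Reg}_H(\widehat\pi^\circ)
\le 2\beta\,\U(\pi_S^\star)+2\Dabs+2H\zeta,
\qquad
\zeta:=(1+c_{\mathrm{lin}})\elin+c_\theta\Lst\varepsilon_\theta .
\]
\end{theorem}

The last two terms are at most $C[\Dabs+H\elin+H\Lst\varepsilon_\theta]$ with
$C=2\max\{1+c_{\mathrm{lin}},c_\theta\}$. This is the original form of the
bound, whose universal constant likewise absorbs $c_{\mathrm{lin}}$ and
$c_\theta$.

In the proof, Lemma~\ref{lem:telescope} expresses network welfare through the
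Bellman residuals of any sequence of functions with values in $[0,H]$, and
Lemma~\ref{lem:residual} bounds the residuals of PEVI. We apply
Lemma~\ref{lem:telescope} to $\hV$ for the learned policy and to the capped
upper solution for the comparator. Each application costs $\Dabs+H\zeta$, and
the two functions start at most $2\beta\,\U(\pi_S^\star)$ apart.

\section{Conclusion}

The Q-Ising regret bound follows from a telescoping sum, a Gaussian integral
and a capped upper solution. Neither policy's welfare has to be evaluated in an
aggregate MDP. The scope of the result is unchanged: it covers PEVI deployed on
oracle states, and it assumes the martingale property for the fitted
$\hV_{h+1}$. That assumption is the reason neither proof needs the covering
argument of \citet{jin2021}. Verifying it for a particular blocking of a single
panel is a separate question.

\appendix

\section{Tables}
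\label{app:tables}

\begin{table}[H]
\centering
\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\begin{tabular}{lll}
\toprule
 & \citet{nar2026} & This paper\\
\midrule
Auxiliary lemmas & five & two\\
Error propagation over time & three recursions & one identity, used twice\\
Intermediate objects & four aggregate policy values & one upper solution\\
Concentration & external theorem & proved in place\\
Determinant estimate & eigenvalues, trace, AM--GM & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Regret Analysis}
\label{app:regret}

\subsection{Notation Setup}

Let $(r_h^\mu,P_h^\mu)$ be the mean rewards and transition kernels of
$\mathcal M^\mu$. Let $(r_h^S,P_h^S)$ be those of the target aggregate MDP,
which corresponds to uniform selection within bins. All mean rewards lie in
$[0,1]$. For bounded $f:\mathcal S\to\mathbb R$, write
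\[
(P_h^\mu f)(s,b)=\int f(s')\,P_h^\mu(ds'\mid s,b),
\qquad
\T f=r_h^\mu+P_h^\mu f .
\]
The operator $\T$ is monotone, and
\begin{equation}
0\le f\le H-h\quad\Longrightarrow\quad 0\le\T f\le H-h+1 .
\label{eq:range}
\end{equation}
On the deployed network, given $Z_h=z$ and $b_h=b$, denote the mean of $r_h$ by
$r_h^Z(z,b)$ and the law of $s_{h+1}^\star$ by $P_h^Z(\cdot\mid z,b)$.

\subsection{Regularity Assumptions}
\label{app:assumptions}

These are Assumptions 1--4 of \citet{nar2026}. They are imposed there for every
value function in the PEVI recursion; at stage $h$ we need only $\hV_{h+1}$. As
in that paper, they refer to a splitting of the regression target into a linear
part, noise, approximation error and state-estimation error:
\begin{equation}
Y_{\tau,h}=x_{\tau,h}^\top w_h+\xi_{\tau,h}
+e^{\mathrm{lin}}_{\tau,h}+e^\theta_{\tau,h}.
\label{eq:split}
\end{equation}

\begin{assumption}[Valid samples]
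\label{ass:noise}
Logged actions satisfy consistency and are unconfounded given the history. For
each $h$, conditionally on the data used to build the cross-fitted states and
$\hV_{h+1}$, there is a filtration $(\mathcal F_{\tau,h})_\tau$ for which
$x_{\tau,h}$ is predictable and $\xi_{\tau,h}$ is a martingale difference
sequence with
\[
\E\big[e^{t\xi_{\tau,h}}\mid\mathcal F_{\tau-1,h}\big]\le e^{t^2H^2/2}
\qquad\text{for all }t\in\mathbb R .
\]
\end{assumption}

\begin{assumption}[Abstraction and binning]
\label{ass:abstraction}
At every relevant $(h,z,b)$, with $s=\phi_{\theta_0}(z)$,
\begin{align*}
|r_h^Z(z,b)-r_h^S(s,b)|&\le\varepsilon_r^{\agg},
&\|P_h^Z(\cdot\mid z,b)-P_h^S(\cdot\mid s,b)\|_{\mathrm{TV}}
&\le\varepsilon_P^{\agg},\\
|r_h^S(s,b)-r_h^\mu(s,b)|&\le\varepsilon_r^{\bin},
&\|P_h^S(\cdot\mid s,b)-P_h^\mu(\cdot\mid s,b)\|_{\mathrm{TV}}
&\le\varepsilon_P^{\bin}.
\end{align*}
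Here it suffices to call a triple relevant if $\widehat\pi^\circ$ or
$(\pi_S^\star)^\circ$ reaches it with positive probability.
\end{assumption}

\begin{assumption}[First-stage stability]
\label{ass:first}
On an event $\mathcal E_\theta$ of probability at least $1-\delta_\theta$, for
all $h,s,b$,
\[
\Big|\varphi(s,b)^\top\Lambda_h^{-1}
\sum_{\tau\in\mathcal I_h}x_{\tau,h}e^\theta_{\tau,h}\Big|
\le c_\theta\Lst\varepsilon_\theta .
\]
\end{assumption}

\begin{assumption}[Approximate linearity]
\label{ass:linear}
For all $h,s,b$, we have $\|w_h\|_2\le W$ and
\[
\big|(\T\hV_{h+1})(s,b)-\varphi(s,b)^\top w_h\big|\le\elin,
\qquad
\Big|\varphi(s,b)^\top\Lambda_h^{-1}
\sum_{\tau\in\mathcal I_h}x_{\tau,h}e^{\mathrm{lin}}_{\tau,h}\Big|
\le c_{\mathrm{lin}}\elin .
\]
\end{assumption}

\subsection{Auxiliary Lemmas}

The first lemma conditions on the full history, so it does not need
$(s_h^\star)$ to be Markov.

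\begin{lemma}[Telescoping on the network]
\label{lem:telescope}
Let $f_1,\dots,f_H:\mathcal S\to[0,H]$ and $f_{H+1}=0$. Under
Assumption~\ref{ass:abstraction}, for $\pi\in\{\widehat\pi,\pi_S^\star\}$,
\[
\Big|W_H^Z(\pi^\circ;Z_1)-f_1(s_1^\star)
-\sum_{h=1}^H\E^{\pi^\circ}\big[(\T f_{h+1})(s_h^\star,b_h)-f_h(s_h^\star)\big]
\Big|\le\Dabs .
\]
\end{lemma}

\begin{proof}
Along every network trajectory,
\[
\sum_{h=1}^H r_h
=f_1(s_1^\star)+\sum_{h=1}^H\big[r_h+f_{h+1}(s_{h+1}^\star)-f_h(s_h^\star)\big].
\]
The means of a $[0,H]$-valued function under two laws differ by at most $H$
times their total variation distance. Assumption~\ref{ass:abstraction} and the
triangle inequality therefore give
\[
\Big|\E^{\pi^\circ}\big[r_h+f_{h+1}(s_{h+1}^\star)\mid Z_h\big]
-(\T f_{h+1})(s_h^\star,b_h)\Big|
\le\varepsilon_r^{\agg}+\varepsilon_r^{\bin}
+H(\varepsilon_P^{\agg}+\varepsilon_P^{\bin}).
\]
The right side equals $\Dabs/H$. Take expectations in the first display and use
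this bound for each $h$.
\end{proof}

\begin{lemma}[PEVI residuals]
\label{lem:residual}
Under Assumptions~\ref{ass:noise}, \ref{ass:first} and~\ref{ass:linear}, with
$\beta$ and $\zeta$ as in Theorem~\ref{thm:main}, the following holds with
probability at least $1-\delta-\delta_\theta$:
\begin{equation}
-\zeta\le\T\hV_{h+1}-\hQ_h\le2\Gamma_h+\zeta
\qquad\text{on }\mathcal S\times[K],\text{ for all }h\in[H].
\label{eq:residual}
\end{equation}
\end{lemma}

\begin{proof}
Fix $h$, drop it from the regression quantities, and put
$G=H^{-1}\sum_\tau x_\tau\xi_\tau$. For fixed $u\in\mathbb R^{d_\phi}$, apply
Assumption~\ref{ass:noise} with $t=u^\top x_\tau/H$, successively for
$\tau=n_h,\dots,1$. Since
$\|u\|_\Lambda^2=\lambda\|u\|_2^2+\sum_\tau(u^\top x_\tau)^2$, this yields
\begin{equation}
\E\exp\big(u^\top G-\tfrac12\|u\|_\Lambda^2\big)
\le\exp\big(-\tfrac\lambda2\|u\|_2^2\big).
\label{eq:mgf}
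\end{equation}
Completing the square and using $\Lambda\preceq(\lambda+n_{\log})I$, we have
\[
u^\top G-\tfrac12\|u\|_\Lambda^2
\ge\tfrac12\|G\|_{\Lambda^{-1}}^2
-\tfrac12(\lambda+n_{\log})\|u-\Lambda^{-1}G\|_2^2 .
\]
Insert this in \eqref{eq:mgf} and integrate over $u$, exchanging the integral
and the expectation by nonnegativity. The integral of $e^{-a\|u-v\|_2^2/2}$ is
proportional to $a^{-d_\phi/2}$ and does not depend on $v$, so
\[
\E\exp\big(\tfrac12\|G\|_{\Lambda^{-1}}^2\big)
\le(1+n_{\log}/\lambda)^{d_\phi/2}.
\]
By Markov's inequality, $\|G\|_{\Lambda^{-1}}^2>2d_\phi\ell$ has probability at
most $(1+n_{\log}/\lambda)^{d_\phi/2}e^{-d_\phi\ell}\le\delta/H$. Discard these
$H$ events and the complement of $\mathcal E_\theta$.

By \eqref{eq:split} and the definition of $\widehat w$,
\[
\varphi^\top(\widehat w-w)
=\varphi^\top\Lambda^{-1}(HG-\lambda w)
+\varphi^\top\Lambda^{-1}\sum_\tau x_\tau(e_\tau^{\mathrm{lin}}+e_\tau^\theta).
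\]
As $\Lambda\succeq\lambda I$, we have
$\|HG-\lambda w\|_{\Lambda^{-1}}\le H\sqrt{2d_\phi\ell}+\sqrt\lambda W\le\beta$.
By Cauchy--Schwarz, the first term on the right is at most $\Gamma_h$ in
absolute value. With $q=\T\hV_{h+1}$, Assumptions~\ref{ass:first}
and~\ref{ass:linear} now give
$|\varphi^\top\widehat w-q|\le\Gamma_h+\zeta$, that is,
\[
-\zeta\le q-(\varphi^\top\widehat w-\Gamma_h)\le2\Gamma_h+\zeta .
\]
Finally, $q\in[0,H-h+1]$ by \eqref{eq:range}. Clipping
$\varphi^\top\widehat w-\Gamma_h$ to this interval can only move it toward $q$,
and never past $q$, so both inequalities persist.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event \eqref{eq:residual}.

\emph{The learned policy.} At $b=\widehat\pi_h(s)$ we have
$\hQ_h(s,b)=\hV_h(s)$, and hence $(\T\hV_{h+1})(s,b)-\hV_h(s)\ge-\zeta$.
Lemma~\ref{lem:telescope} with $f=\hV$ gives
\begin{equation}
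W_H^Z(\widehat\pi^\circ;Z_1)\ge\hV_1(s_1^\star)-H\zeta-\Dabs .
\label{eq:lower}
\end{equation}

\emph{The comparator.} Write $\pi=\pi_S^\star$. Set $B_{H+1}=F_{H+1}=0$ and,
for $h\le H$,
\[
B_h(s)=(2\Gamma_h+P_h^\mu B_{h+1})(s,\pi_h(s)),
\qquad
F_h=\min\{\hV_h+B_h,\;H-h+1\}.
\]
Thus $B_h$ is twice the expected remaining penalty of $\pi$ in
$\mathcal M^\mu$, so $B_1(s_1^\star)=2\beta\,\U(\pi)$ and $0\le F_h\le H$. At
$b=\pi_h(s)$, monotonicity of $\T$, then \eqref{eq:residual}, and then
$\hQ_h(s,b)\le\hV_h(s)$ give
\begin{align*}
(\T F_{h+1})(s,b)
&\le(\T\hV_{h+1}+P_h^\mu B_{h+1})(s,b)\\
&\le(\hQ_h+2\Gamma_h+P_h^\mu B_{h+1})(s,b)+\zeta
\;\le\;\hV_h(s)+B_h(s)+\zeta .
\end{align*}
The left side is also at most $H-h+1$ by \eqref{eq:range}. Therefore
$(\T F_{h+1})(s,b)-F_h(s)\le\zeta$, and Lemma~\ref{lem:telescope} with $f=F$
gives
\begin{equation}
W_H^Z(\pi^\circ;Z_1)\le\hV_1(s_1^\star)+2\beta\,\U(\pi)+H\zeta+\Dabs .
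\label{eq:upper}
\end{equation}
Subtracting \eqref{eq:lower} from \eqref{eq:upper} proves the theorem.
\end{proof}

\end{document}
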